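# Interior Point Methods for State Constraints – A Robust Error Estimator for the Natural Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the discretization error of a Newton step in an interior point method for state constrained elliptic control, measured in the scaled norm that governs Newton's method. Schiela and Günther represented this error by a formula that contains the unknown exact step. We replace it by an estimator that is reliable, and efficient up to oscillation, with constants independent of the barrier parameter $\mu$, the control cost, the iterate and the mesh size. The result covers distributed control of diffusion equations with a piecewise constant scalar coefficient on Lipschitz polyhedra in two and three dimensions. It holds for linear elements on shape regular meshes, provided that the distance of the iterate to the bound varies by a bounded factor on each cell. The estimator consists of residual indicators and two sparse global problems for locally harmonic functions. A nonlocal part cannot be avoided: already on a square, every estimator that is a sum of local indicators loses a factor of order $\mu^{-1/2+\varepsilon}$ in the worst case.

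**AMS MSC 2020:** 90C51, 49M15, 65N15, 65N30

**Keywords:** interior point methods, state constraints, a-posteriori error estimates, pollution

## 1 Introduction

Interior point methods in function space solve a state constrained control problem by a sequence of Newton steps, each of which has to be discretized. The algorithm must decide, from computed quantities, whether a discrete step is accurate enough. If the error is underestimated, the iterates may leave the region of contraction. If it is overestimated, the grid is refined without need. The quality of this decision should not deteriorate as the barrier parameter $\mu$ tends to zero.

Schiela and Günther [15, 16] measure the error in the natural norm
$$\|(v,w)\|_{x_-;\mu}^2=\int_\Omega Wv^2+\alpha^{-1}w^2\,dt,\qquad W=1+l''(y_-;\mu).$$
Here $x_-=(y_-,p_-)$ is the current iterate, $l$ the barrier function and $\alpha$ the control cost. For the exact step $x=(y,p)$ and its Galerkin approximation $x_h$ with residuals $\rho_1,\rho_2$, they prove [15, Thm. 5.5]
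$$\|x-x_h\|_{x_-;\mu}^2=-\langle\rho_1,y-v_h\rangle-\langle\rho_2,p-w_h\rangle\tag{1}$$
for all discrete $v_h,w_h$, together with an a-priori bound whose constant depends on $\mu$. The right hand side of (1) contains the unknown $x$. In [15] it is approximated heuristically by local Neumann problems.

In this work we replace (1) by an estimator $\eta$ that does not involve $x$ and satisfies
$$c\,\|x-x_h\|_{x_-;\mu}\le\eta\le C\big(\|x-x_h\|_{x_-;\mu}+\operatorname{osc}\big),$$
with $c,C$ independent of $\mu$, $\alpha$, $x_-$ and the mesh size (Theorem 4.2). Our setting is more special than the abstract one of [15]: we treat distributed control and scalar, piecewise constant diffusion. Besides shape regularity we need one condition on the mesh, namely that the distance of $y_-$ to the bound varies by a bounded factor on each cell. The domain need not be convex, and $x_h$ need not be a Galerkin solution.

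The difficulty is pollution. A residual at a place where $W$ is small causes an error at places where $W$ is large, and the size of this error depends on cancellations between distant cells. We capture these cancellations by testing the residuals with locally harmonic functions. Their degree is at most logarithmic in the local mesh size, uniformly in $\mu$. Theorem 5.2 shows that no sum of local indicators is robust under the same assumptions. This includes the estimator proposed in [15].

We turn to related work. For state constraints, residual estimators were studied in [9], and goal oriented estimators for barrier methods in [18]. Computable upper bounds were proved in [14, 13].

Two-sided bounds are known for problems without state constraints. In [6] the error includes the $H^1$-norms of state and adjoint state. The gap between the bounds is $O(\alpha^{-1/2})$ in general, and bounded on sufficiently fine meshes. Two-sided $L_2$-bounds for fixed $\alpha$ on convex domains are given in [7], where Remark 2.3 notes that efficiency is missing for nonconvex domains. The recent $L_2$-estimator for the Poisson equation in [5] also assumes convexity. We are not aware of earlier two-sided bounds in the natural norm that are uniform in $\mu$.

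Several of our tools are borrowed. The error identity in Section 2.3 is an instance of the optimal test norm principle [19, 4], with the cancellation of mixed terms that underlies the error equalities of [1]. The scaling of the local indicators and the thin face bubbles follow [17]. Partitions of unity with harmonic functions are due to [12], and exponential approximation of local solutions on interior subdomains is the basis of [2]. Pollution errors were estimated in [3, 11]. An impossibility result for local estimators in a different setting, the energy norm for interface problems, was proved in [10].

Section 2 fixes the framework and expresses the error by two weighted dual norms. In Section 3 we construct an estimator for such norms. Section 4 applies it to Newton steps and to the distance from the central path. Section 5 contains the lower bound for local estimators.

## 2 Newton Steps in Function Space

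### 2.1 Formal Framework

**The differential operator.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polyhedron with a fixed coarse triangulation. Let $\Gamma_D$ be a union of closed boundary faces, and let $\kappa>0$ be a scalar function that is constant on each coarse cell. Let $a_0\ge0$ be a constant, positive if $\Gamma_D=\emptyset$. We set
$$V=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\},\qquad \langle Av,w\rangle=a(v,w)=\int_\Omega\kappa\,(\nabla v\cdot\nabla w+a_0vw)\,dt .$$
On $D=\{v\in V:Av\in L_2(\Omega)\}$ the operator $A$ is self-adjoint in $L_2(\Omega)$. The operators of both examples in [15, Sec. 6] are of this form. We write $(\cdot,\cdot)$ for the $L_2$-product and $\|\cdot\|_\omega$ for the norm of $L_2(\omega)$.

**Meshes.** Let $\mathcal T$ be a conforming, shape regular, simplicial refinement of the coarse triangulation, and $Z_h\subset V$ the space of linear finite elements. Cells are closed, $h_T=\operatorname{diam}T$, and $\omega_T$ is the union of all cells that meet $T$.

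### 2.2 Barrier Regularization

Given $\alpha>0$, $y_d\in L_2(\Omega)$ and $\underline y\in C(\overline\Omega)$, consider
$$\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad Ay=u,\quad y\ge\underline y .$$
The barrier function of order $q\ge1$ has the derivatives
$$l'(y;\mu)=-\mu^q(y-\underline y)^{-q},\qquad l''(y;\mu)=q\mu^q(y-\underline y)^{-q-1}.$$
A strictly feasible point $x(\mu)=(y(\mu),p(\mu))$ of the central path solves
$$y-y_d+l'(y;\mu)+Ap=0,\qquad -Ay+\alpha^{-1}p=0.\tag{2}$$

Let $x_-=(y_-,p_-)$ be an iterate whose *slack* $g=y_--\underline y$ is continuous and positive on $\overline\Omega$. The result $x=(y,p)$ of a Newton step for (2) solves
$$Wy+Ap=f,\qquad -Ay+\alpha^{-1}p=0,\tag{3}$$
where $W=1+l''(y_-;\mu)$ and $f=y_d-l'(y_-;\mu)+l''(y_-;\mu)y_-$. The residuals of $x_h=(y_h,p_h)\in Z_h\times Z_h$ are
$$\rho_1=Wy_h+Ap_h-f,\qquad\rho_2=-Ay_h+\alpha^{-1}p_h .$$
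We call $x_h$ the *Galerkin step* if both vanish on $Z_h$.

**The mesh condition.** For a fixed $\gamma>1$ we will require
$$\max_Tg\le\gamma\min_Tg\qquad\forall\,T\in\mathcal T.\tag{4}$$
Then $W$ varies at most by the factor $\gamma^{q+1}$ on each cell.

Constants hidden in $\lesssim$ and $\simeq$ depend only on $\Omega,\Gamma_D,\kappa,a_0,q,\gamma$ and the shape regularity.

### 2.3 An Error Identity

For weights $\sigma,\tau$ that are bounded above and below by positive numbers, define
$$\|v\|_{\sigma,\tau}^2=\int_\Omega\sigma v^2+\tau(Av)^2\,dt,\qquad\|\rho\|^*_{\sigma,\tau}=\sup_{0\ne v\in D}\frac{\langle\rho,v\rangle}{\|v\|_{\sigma,\tau}} .$$

**Proposition 2.1.** *Let $W\in L_\infty(\Omega)$ with $W\ge1$ be arbitrary. For $e_y,e_p\in V$ put $\rho_1=We_y+Ae_p$ and $\rho_2=-Ae_y+\alpha^{-1}e_p$. Then*
$$\int_\Omega We_y^2+\alpha^{-1}e_p^2\,dt=\big(\|\rho_1\|^*_{W,\alpha}\big)^2+\big(\|\rho_2\|^*_{1/\alpha,1/W}\big)^2.\tag{5}$$

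*Proof.* Let $(\cdot,\cdot)_S$ be the scalar product on $L_2\times L_2$ that belongs to the left hand side. Define $\Phi(v,w)=(v-W^{-1}Aw,\;w+\alpha Av)$ on $D\times D$. With $e=(e_y,e_p)$ we have
$$\langle\rho_1,v\rangle+\langle\rho_2,w\rangle=(e,\Phi(v,w))_S,\qquad\|\Phi(v,w)\|_S^2=\|v\|_{W,\alpha}^2+\|w\|_{1/\alpha,1/W}^2,$$
since the mixed terms $-2(v,Aw)$ and $2(w,Av)$ cancel. As $A$ is closed, $\Phi$ has closed range.

If $z=(z_1,z_2)$ is orthogonal to this range, then $(z_2,Av)=-(Wz_1,v)$ and $(z_1,Aw)=\alpha^{-1}(z_2,w)$ for all $v,w\in D$. Self-adjointness gives $z\in D\times D$, and so $0=(z,\Phi z)_S=\|z\|_S^2$. Thus $\Phi$ is a surjective isometry, and $\|e\|_S$ is the dual norm of $(\rho_1,\rho_2)$ on the product space. This is (5). □

System (3) reads $\Phi(y,-p)=(f/W,0)$, so it is uniquely solvable. The proposition applies to $e=x_h-x$.

## 3 Estimation of Weighted Dual Norms

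In this section $\sigma,\tau$ are continuous positive functions on $\overline\Omega$ that vary at most by the factor $\gamma^{q+1}$ on each cell. With their values $\sigma_T,\tau_T$ at the barycenters we define
$$\ell_T=(\tau_T/\sigma_T)^{1/4},\qquad m_T=\min\{h_T,\ell_T\}.$$
All these quantities are comparable on cells that meet, and $\sigma_T\le\tau_Tm_T^{-4}$.

### 3.1 A Covering by Cones

**Lemma 3.1.** *There are cells $T_j$, points $c_j\in T_j$, radii $r_j\simeq h_{T_j}$ and Lipschitz functions $\psi_j\ge0$ with the following properties, where $B_j=\Omega\cap B(c_j,r_j)$ and $U_j=\Omega\cap B(c_j,r_j/4)$.*

1. *Each cell occurs a bounded number of times among the $T_j$.*
2. *Every subsimplex of $\mathcal T$ that meets $\overline{B(c_j,r_j)}$ contains $c_j$.*
3. *$\sum_j\psi_j=1$ on $\Omega$, $\psi_j=0$ outside $U_j$, and $|\nabla\psi_j|\lesssim r_j^{-1}$.*

*Proof.* Since $\Omega$ is a Lipschitz domain, the hat function $\phi_z$ of any vertex $z$ of $T$ has a Lipschitz constant at most $C_0/h_T$ on $\overline\Omega$, with $C_0\lesssim 1$. For $c\in T$ let $\nu(c)$ be the smallest positive barycentric coordinate of $c$. If a subsimplex does not contain $c$, then some $\phi_z$ vanishes on it while $\phi_z(c)\ge\nu(c)$. Hence property 2 holds for the radius $r=\nu(c)h_T/(2C_0)$.

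The ball $B(c,r/8)$ contains all points of $T$ whose barycentric coordinates differ from those of $c$ by less than $\nu(c)/(16C_0)$ in the $\ell_1$-norm. By compactness of the standard simplex, finitely many barycentric positions, the same for all cells, give balls $B(c_j,r_j/8)$ that cover $\overline\Omega$.

Property 2 implies $B_j\subset\omega_{T_j}$. So the $B_j$ have bounded overlap, and overlapping ones have comparable radii. Finally put $\tilde\psi_j=(1-4|t-c_j|/r_j)_+$ and $\psi_j=\tilde\psi_j/\sum_i\tilde\psi_i$. The denominator is at least $1/2$. □

We write $\sigma_j,\tau_j,\ell_j$ for the values on $T_j$, and set
$$m_j=\min\{r_j,\ell_j\}\simeq m_{T_j},\qquad |v|_j^2=\|v\|_{U_j}^2+m_j^2\|\nabla v\|_{U_j}^2 .$$

### 3.2 Local Spaces of Harmonic Functions

Let $V_j=\{w\in V:w=0\text{ outside }B_j\}$. We call $u\in H^1(B_j)$ *harmonic* if it vanishes on $\Gamma_D$ and $a(u,w)=0$ for all $w\in V_j$.

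For any $u\in H^1(B_j)$ that vanishes on $\Gamma_D$, and any Lipschitz function $\chi$ supported in $B(c_j,r_j)$, the identity $|\nabla(\chi u)|^2=\nabla u\cdot\nabla(\chi^2u)+u^2|\nabla\chi|^2$ gives
$$\|\nabla(\chi u)\|^2\lesssim|a(u,\chi^2u)|+\|u\nabla\chi\|^2.\tag{6}$$

By property 2, a ray from $c_j$ stays in the relative interior of one subsimplex, or outside $\overline\Omega$, until it leaves the closed ball. In polar coordinates $(s,\theta)$ around $c_j$, the set $B_j$ is therefore a cone over some $\Sigma_j\subset S^{d-1}$. The coefficient $\kappa$ and the type of boundary condition depend only on $\theta$.

Let $Y_i$ be a $\kappa$-orthonormal basis of eigenfunctions,
$$\int_{\Sigma_j}\kappa\,\nabla_\theta Y_i\cdot\nabla_\theta\varphi\,d\theta=\lambda_i(\lambda_i+d-2)\int_{\Sigma_j}\kappa\,Y_i\varphi\,d\theta,\qquad\lambda_i\ge0,\tag{7}$$
in the subspace of $H^1(\Sigma_j)$ with the inherited Dirichlet condition. Define
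$$f_\lambda(s)=s^\lambda\sum_{n\ge0}b_ns^{2n},\qquad b_0=1,\quad b_n=\frac{a_0\,b_{n-1}}{2n(2n+2\lambda+d-2)} .$$
This function solves
$$f''+(d-1)s^{-1}f'-\big(\lambda(\lambda+d-2)s^{-2}+a_0\big)f=0.\tag{8}$$
The functions $u_i=f_{\lambda_i}(s)Y_i(\theta)$ belong to $H^1(B_j)$ and are harmonic. For test functions that vanish near $c_j$ this follows from (7) and (8), and such test functions are dense because $d\ge2$.

Our local spaces are
$$\mathcal H_j=\operatorname{span}\{u_i:\lambda_i\le k_j\},\qquad k_j=2\log_2(\ell_j/r_j).$$
In particular $\mathcal H_j=\{0\}$ if $r_j>\ell_j$. Problem (7) depends only on the coarse subsimplex whose relative interior contains $c_j$. So only finitely many such problems occur, and Weyl's eigenvalue bound gives
$$\dim\mathcal H_j\lesssim(1+\max\{k_j,0\})^{d-1}.\tag{9}$$

**Remark 3.2.** For $A=-\Delta$ and $c_j\in\Omega$, the space $\mathcal H_j$ consists of the harmonic polynomials of degree at most $k_j$. For $d=2$ all $Y_i$ are piecewise trigonometric. For $d=3$ they need not be elementary at corners of the domain or of the coefficient partition. They do not depend on $\mu$, $\alpha$, the iterate or the refinement, and we regard them as known. We also assume that integrals are evaluated exactly.

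**Lemma 3.3.** *For each $v\in D$ there is $v_j\in\mathcal H_j$ with*
$$|v-v_j|_j\lesssim m_j^2\big(\|Av\|_{B_j}+\ell_j^{-2}\|v\|_{B_j}\big).$$

*Proof.* If $r_j>\ell_j$, then $m_j=\ell_j$ and $v_j=0$. With a cut-off function equal to one on $U_j$, (6) gives
$$m_j^2\|\nabla v\|_{U_j}^2\lesssim m_j^2\|Av\|_{B_j}\|v\|_{B_j}+\|v\|_{B_j}^2 ,$$
and the claim follows.

Now let $r_j\le\ell_j$, so that $m_j=r_j$. Functions $w\in V_j$ vanish at $s=r_j$, and integration along rays yields $\|w\|\le r_j\|\nabla w\|$. Hence the solution $v^0\in V_j$ of $a(v^0,w)=(Av,w)$ for all $w\in V_j$ satisfies
$$\|v^0\|+r_j\|\nabla v^0\|\lesssim r_j^2\|Av\|_{B_j}.\tag{10}$$

The function $u=v-v^0$ is harmonic. Its coefficient with respect to $Y_i$ solves (8) and has finite energy. A second solution of (8) behaves like $s^{2-d-\lambda_i}$ or $\log s$ and has infinite energy. Thus $u=\sum_i\beta_iu_i$, and this sum is $\kappa$-orthogonal on each sphere.

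Let $v_j$ be the part of the sum with $\lambda_i\le k_j$. Since $b_n\ge0$, we have $f_\lambda(s/2)\le2^{-\lambda}f_\lambda(s)$. Applying (6) to the harmonic function $u-v_j$, we obtain
$$|u-v_j|_j\lesssim\|u-v_j\|_{\Omega\cap B(c_j,r_j/2)}\lesssim2^{-k_j}\|u\|_{B_j}\le r_j^2\ell_j^{-2}\|v\|_{B_j}+\|v^0\|.$$
Together with (10) this proves the claim. □

### 3.3 The Estimator

Consider a functional $\rho\in V^*$ of the form
$$\langle\rho,v\rangle=\int_\Omega Rv\,dt+\sum_F\int_FJv\,dS.\tag{11}$$
Here $R\in L_2(\Omega)$, and $J$ is constant on each face $F$ and zero on $\Gamma_D$.

**The local part.** We define
$$\eta_T^2=\tau_T^{-1}\big(m_T^4\|R\|_T^2+m_T^3\|J\|_{\partial T}^2\big),\qquad\eta_{\rm loc}^2=\sum_T\eta_T^2 .$$

**The global part.** For $\mathbf v=(v_j)\in\mathcal H=\prod_j\mathcal H_j$ let $\Psi\mathbf v=\sum_j\psi_jv_j\in V$, and put
$$N(\mathbf v)^2=\int_\Omega\sigma(\Psi\mathbf v)^2\,dt+\sum_j\tau_jm_j^{-4}|\Psi\mathbf v-v_j|_j^2,\qquad\eta_{\rm glob}=\sup_{N(\mathbf v)\le1}\langle\rho,\Psi\mathbf v\rangle .$$
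If $N(\mathbf v)=0$, then each $v_j$ vanishes on $U_j$, and so $\mathbf v=0$. Thus $N$ comes from a scalar product $(\cdot,\cdot)_N$, which couples each index $j$ to a bounded number of others. We have $\eta_{\rm glob}^2=\langle\rho,\Psi\mathbf v^*\rangle$, where $\mathbf v^*$ solves the sparse, positive definite system
$$(\mathbf v^*,\mathbf v)_N=\langle\rho,\Psi\mathbf v\rangle\qquad\forall\,\mathbf v\in\mathcal H.\tag{12}$$

The estimator is $\eta(\rho;\sigma,\tau)=(\eta_{\rm loc}^2+\eta_{\rm glob}^2)^{1/2}$.

### 3.4 Reliability and Efficiency

Put $\eta_j^2=\sum_{T\subset\omega_{T_j}}\eta_T^2$. Since $m_T\le h_T$, the trace inequality gives $\|w\|_{\partial T}^2\lesssim m_T^{-1}\|w\|_T^2+m_T\|\nabla w\|_T^2$. Therefore
$$|\langle\rho,w\rangle|\lesssim\tau_j^{1/2}m_j^{-2}\,\eta_j\,\big(\|w\|+m_j\|\nabla w\|\big)\qquad\forall\,w\in V_j.\tag{13}$$

**Proposition 3.4.** *We have $\|\rho\|^*_{\sigma,\tau}\lesssim\eta(\rho;\sigma,\tau)$.*

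*Proof.* Let $v\in D$. Choose $\mathbf v=(v_j)$ by Lemma 3.3 and put $\epsilon_j=\tau_j^{1/2}m_j^{-2}|v-v_j|_j$. Because $\tau_j\ell_j^{-4}=\sigma_j$, bounded overlap gives $\sum_j\epsilon_j^2\lesssim\|v\|_{\sigma,\tau}^2$.

We have $v-\Psi\mathbf v=\sum_j\psi_j(v-v_j)$ and $m_j|\nabla\psi_j|\lesssim1$. By (13) and bounded overlap,
$$|\langle\rho,v-\Psi\mathbf v\rangle|\lesssim\sum_j\eta_j\epsilon_j\lesssim\eta_{\rm loc}\|v\|_{\sigma,\tau},\qquad\sum_j\tau_jm_j^{-4}|v-\Psi\mathbf v|_j^2\lesssim\sum_j\epsilon_j^2 .$$
The $U_j$ cover $\Omega$ and $\sigma_j\le\tau_jm_j^{-4}$, so the second estimate also bounds $\int_\Omega\sigma(v-\Psi\mathbf v)^2\,dt$. The triangle inequality now yields $N(\mathbf v)\lesssim\|v\|_{\sigma,\tau}$. Hence $|\langle\rho,\Psi\mathbf v\rangle|\lesssim\eta_{\rm glob}\|v\|_{\sigma,\tau}$. □

**Proposition 3.5.** *Assume that $\rho=\varphi+Ae$ with $\varphi\in L_2(\Omega)$ and $e\in V$. Let $\tilde R$ be a cellwise smooth function with*
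$$|\tilde R|_{H^i(T)}\lesssim h_T^{-i}\|\tilde R\|_T,\qquad i=1,2,\quad T\in\mathcal T.\tag{14}$$
*For a union of cells $\omega$ put*
$$E(\omega)^2=\int_\omega\sigma^{-1}\varphi^2+\tau^{-1}e^2\,dt+\sum_{T\subset\omega}\tau_T^{-1}m_T^4\|R-\tilde R\|_T^2 .$$
*Then $\eta_T\lesssim E(\omega_T)$ and $\eta(\rho;\sigma,\tau)\lesssim E(\Omega)$.*

*Proof.* *Step 1: cell terms.* If $w\in D$ is supported in a union of cells $\omega\subset\omega_T$, then
$$|\langle\rho,w\rangle|=|(\varphi,w)+(e,Aw)|\lesssim E(\omega)\,\tau_T^{1/2}\big(m_T^{-2}\|w\|+\|Aw\|\big).\tag{15}$$
Let $\beta_T$ be the product of the barycentric coordinates of $T$, and take $w=\beta_T^2\tilde R\in H_0^2(T)\subset D$. By (14) we have $\|w\|+h_T^2\|Aw\|\lesssim\|\tilde R\|_T$. By (14) and Rellich's theorem on the reference cell, $\|\tilde R\|_T^2\lesssim(\tilde R,w)$. Since $(\tilde R,w)=\langle\rho,w\rangle+(\tilde R-R,w)$, estimate (15) gives
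$$\tau_T^{-1/2}m_T^2\|R\|_T\lesssim E(T).$$

*Step 2: face terms.* Let $F\not\subset\Gamma_D$ be a face of $T$, with tangential and normal coordinates $(t',t_n)$ centered at its barycenter. Fix a smooth $\zeta\ge0$ with $\zeta=1$ on $[0,\frac12]$ and $\zeta=0$ on $[1,\infty)$, and put
$$w=\zeta\big(|t'|/(ch_T)\big)\,\zeta\big(|t_n|/(cm_T)\big).$$
By the first part of the proof of Lemma 3.1, we can choose $c\simeq1$ such that the support of $w$ meets no other face. The normal derivative of $w$ vanishes near $F$. Hence $w\in D$, even if $\kappa$ jumps across $F$ or $F$ is a Neumann face.

We have $\|w\|+m_T^2\|Aw\|\lesssim(m_T|F|)^{1/2}$ and $\int_Fw\,dS\simeq|F|$. Using $\int_FJw\,dS=\langle\rho,w\rangle-(R,w)$, (15) and Step 1, we find
$$\tau_T^{-1/2}m_T^{3/2}\|J\|_F\lesssim E(\omega_T).$$
This proves $\eta_T\lesssim E(\omega_T)$, and hence $\eta_{\rm loc}\lesssim E(\Omega)$.

*Step 3: the gradient of $e$.* Let $0\le\chi\le1$ be supported in $B(c_j,r_j)$, with $\chi=1$ on $U_j$ and $|\nabla\chi|\lesssim r_j^{-1}$. Put $X=\|e\|_{B_j}+m_j\|\nabla(\chi e)\|$. We insert $a(e,\chi^2e)=\langle\rho,\chi^2e\rangle-(\varphi,\chi^2e)$ into (6) and use (13). This gives
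$$X^2\lesssim\big(\tau_j^{1/2}\eta_j+m_j^2\|\varphi\|_{B_j}+\|e\|_{B_j}\big)X .$$
Since $|e|_j\le X$ and $\tau_j^{-1}m_j^4\le\sigma_j^{-1}$, summation yields
$$\sum_j\tau_j^{-1}|e|_j^2\lesssim\eta_{\rm loc}^2+E(\Omega)^2\lesssim E(\Omega)^2.\tag{16}$$

*Step 4: the global part.* Let $\mathbf v\in\mathcal H$ and $v=\Psi\mathbf v$. As $v_j$ is harmonic, $a(v_j,\psi_je)=0$. Therefore
$$a(e,\psi_jv_j)=a(e,\psi_jv_j)-a(v_j,\psi_je)=\int_{U_j}\kappa\,\nabla\psi_j\cdot(v_j\nabla e-e\nabla v_j)\,dt .$$
We sum over $j$. Because $\sum_j\nabla\psi_j=0$, we may then replace $v_j$ by $v_j-v$ in the integrals. With $|\nabla\psi_j|\lesssim m_j^{-1}$ and (16) we obtain
$$|a(e,v)|\lesssim\sum_jm_j^{-2}|v-v_j|_j\,|e|_j\lesssim N(\mathbf v)\,E(\Omega).$$
Finally $|(\varphi,v)|\le E(\Omega)N(\mathbf v)$. Hence $\eta_{\rm glob}\lesssim E(\Omega)$. □

## 4 Application to Interior Point Methods

### 4.1 The Error of a Newton Step

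Both residuals have the form (11). Their face terms $J_1,J_2$ are the jumps of the conormal derivatives of $p_h$ and $-y_h$, taken one-sided on Neumann faces. Since $l'(y_-;\mu)=-l''(y_-;\mu)g/q$, their cell terms are
$$R_1=y_h-y_d+a_0\kappa p_h+l''(y_-;\mu)\,(y_h-y_--g/q),\qquad R_2=\alpha^{-1}p_h-a_0\kappa y_h.\tag{17}$$

The two pairs of weights in (5) lead to the same length $\ell_T=(\alpha/W_T)^{1/4}$, and thus to the same space $\mathcal H$. We define
$$\eta^2=\eta(\rho_1;W,\alpha)^2+\eta(\rho_2;1/\alpha,1/W)^2.\tag{18}$$
The local part of $\eta^2$ is
$$\sum_T\alpha^{-1}\big(m_T^4\|R_1\|_T^2+m_T^3\|J_1\|_{\partial T}^2\big)+W_T\big(m_T^4\|R_2\|_T^2+m_T^3\|J_2\|_{\partial T}^2\big).\tag{19}$$

Let $\mathbb P_1$ denote the affine functions. We put $\mathcal G_T=\mathbb P_1+g^{-q-1}\mathbb P_1$ if $g$ is affine on $T$, and $\mathcal G_T=\mathbb P_1$ otherwise. The oscillation is
$$\operatorname{osc}^2=\sum_T\alpha^{-1}m_T^4\min_{\tilde R\in\mathcal G_T}\|R_1-\tilde R\|_T^2 .$$

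**Lemma 4.1.** *Under condition (4), every element of $\mathcal G_T$ satisfies (14) on $T$.*

*Proof.* Only the case of affine $g$ needs an argument. Let $u\in\mathcal G_T$, and let a prime denote the derivative in a fixed unit direction. The function $g^{q+3}u''$ is affine, so
$$u''''=-2(q+3)\frac{g'}{g}u'''-(q+3)(q+2)\Big(\frac{g'}{g}\Big)^2u'' .$$
By (4) and shape regularity, $|g'|/g\lesssim h_T^{-1}$. Since the direction is arbitrary, polarization gives
$$h_T^4|u|_{H^4(T)}\lesssim h_T^3|u|_{H^3(T)}+h_T^2|u|_{H^2(T)}.$$
The interpolation inequalities $h_T^i|u|_{H^i(T)}\le\epsilon h_T^4|u|_{H^4(T)}+C_\epsilon\|u\|_T$ for $i\le3$ complete the proof. □

**Theorem 4.2.** *In the setting of Section 2, let $\mu,\alpha>0$, and let $x_-$ be an iterate whose slack is continuous, positive and satisfies (4). Let $x$ be the exact Newton step. Then every $x_h\in Z_h\times Z_h$ satisfies*
$$\|x-x_h\|_{x_-;\mu}\le C_{\rm rel}\,\eta,\qquad\eta\le C_{\rm eff}\big(\|x-x_h\|_{x_-;\mu}+\operatorname{osc}\big).\tag{20}$$
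*The constants depend only on $\Omega,\Gamma_D,\kappa,a_0,q,\gamma$ and the shape regularity of $\mathcal T$. The evaluation of $\eta$ requires two systems (12), each of dimension*
$$\dim\mathcal H\lesssim\sum_T\big(1+\log_+(\alpha^{1/4}/h_T)\big)^{d-1}.\tag{21}$$
*If $y_-$ and $\underline y$ are cellwise affine, then the oscillation involves only the desired state:*
$$\operatorname{osc}^2\le\sum_T\min\{1,h_T^4/\alpha\}\min_{P\in\mathbb P_1}\|y_d-P\|_T^2.\tag{22}$$

*Proof.* The first estimate in (20) follows from Propositions 2.1 and 3.4.

For the second, write $(e_y,e_p)=x_h-x$ and apply Proposition 3.5 twice. For $\rho_1$ take $\varphi=We_y$, $e=e_p$, and the minimizer $\tilde R$ in the definition of $\operatorname{osc}$, which is admissible by Lemma 4.1. For $\rho_2$ take $\varphi=\alpha^{-1}e_p$, $e=-e_y$ and $\tilde R=R_2$. In both cases
$$\int_\Omega\sigma^{-1}\varphi^2+\tau^{-1}e^2\,dt=\|x-x_h\|_{x_-;\mu}^2 .$$

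Since $W\ge1$, we have $\ell_T\le\alpha^{1/4}$. Thus (9) implies (21), and $\alpha^{-1}m_T^4\le\min\{1,h_T^4/\alpha\}$. If $y_-$ and $\underline y$ are cellwise affine, (17) shows that $R_1+y_d\in\mathcal G_T$, which gives (22). □

For the Galerkin step, let $\mathbf v^*,\mathbf w^*$ be the solutions of the two systems (12). The global part of $\eta^2$ then equals
$$\langle\rho_1,\Psi\mathbf v^*-v_h\rangle+\langle\rho_2,\Psi\mathbf w^*-w_h\rangle\qquad\forall\,v_h,w_h\in Z_h .$$
This has the form of (1), with computed functions in place of the exact step.

**Remark 4.3.** Condition (4) can be checked cell by cell. It does not require $h_T\lesssim\ell_T$, so cells may be coarse where the slack is small but nearly constant. If (4) fails, uniform continuity of $g$ shows that it holds on a sufficiently fine refinement. Theorem 4.2 uses no Galerkin orthogonality, so it applies on that refinement to the same $x_h$. The sum in (21) then runs over the refined mesh. We do not claim that the size of this mesh is bounded independently of the iterate.

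### 4.2 The Distance to the Central Path

The choice $x_h=x_-$ in Theorem 4.2 estimates the length of the exact Newton correction. It also controls the error of the nonlinear problem (2), without a smallness assumption on the Newton contraction.

**Corollary 4.4.** *Let $x_-\in Z_h\times Z_h$ satisfy the assumptions of Theorem 4.2. Let $x(\mu)$ solve (2), and assume that $\vartheta^{-1}g\le y(\mu)-\underline y\le\vartheta g$ for some $\vartheta\ge1$. If $\eta$ and $\operatorname{osc}$ are evaluated at $x_h=x_-$, then*
$$\|x_--x(\mu)\|_{x_-;\mu}\le\vartheta^{q+1}C_{\rm rel}\,\eta,\qquad\eta\le C_{\rm eff}\big(\vartheta^{q+1}\|x_--x(\mu)\|_{x_-;\mu}+\operatorname{osc}\big).$$

*Proof.* Put $(\tilde e_y,\tilde e_p)=x_--x(\mu)$ and $\tilde W=1+\int_0^1l''(y(\mu)+s\tilde e_y;\mu)\,ds$. Subtracting (2) from the residuals gives
$$\rho_1=\tilde W\tilde e_y+A\tilde e_p,\qquad\rho_2=-A\tilde e_y+\alpha^{-1}\tilde e_p .$$
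So (5) holds both for $x_--x$ with weight $W$ and for $x_--x(\mu)$ with weight $\tilde W$, with the same residuals. The two weights differ at most by the factor $\vartheta^{q+1}$. Exchanging them changes each side of (5) at most by this factor. Hence $\|x_--x\|_{x_-;\mu}$ and $\|x_--x(\mu)\|_{x_-;\mu}$ differ at most by the factor $\vartheta^{q+1}$. Now apply (20). □

## 5 Limits of Local Error Estimation

We call $\mathcal E=\sum_T\mathcal E_T$ a *local estimator of range $M$* for the squared error if each $\mathcal E_T\in\mathbb R$ depends on $y_d$ and $x_h$ only through their restrictions to $M$ layers of cells around $T$. The dependence on the mesh, $\mu$, $\alpha$, $\underline y$ and $x_-$ is unrestricted, and the indicators may have either sign. Examples are (19) and the estimator [15, (58)].

### 5.1 A Compactly Supported Galerkin Solution

Let $Q_k=(-k,k)^2$, and let $s$ be a small power of $1/2$. Start with the unit squares of the integer grid in $Q_5$. Repeatedly split into four each square of side larger than $s$ whose closure is not contained in $Q_1$. Then join the center of every square to all vertices on its boundary.

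This yields nested conforming meshes $\mathcal T_s$ of right isosceles triangles. Outside $Q_1$ they are uniform criss-cross meshes of width $s$. In $Q_{1/2}$ they do not change as $s\to0$.

**Lemma 5.1.** *For small $s$ there are continuous piecewise linear functions $\hat y_s,\hat p_s$ and a cellwise affine function $\hat f_s$ on $\mathcal T_s$, all supported in $Q_{9/2}$, with the following properties.*

1. *$(\nabla\hat y_s,\nabla v)=(\hat p_s,v)$ and $(\nabla\hat p_s,\nabla v)=(\hat f_s,v)$ for all continuous piecewise linear $v$.*
2. *$|(\nabla\hat p_s,\nabla v)-(\hat f_s,v)|\le o(1)\,|v|_{H^2(Q_5)}$ as $s\to0$, uniformly in $v\in H^2(Q_5)$.*
3. *$\hat y_s\to\hat y$ and $\hat p_s\to\hat p$ in $L_2$. The distribution $\hat\rho=\hat p+\Delta\hat y$ annihilates $\mathbb P_1$, and $\langle\hat\rho,t_1^2-t_2^2\rangle>0$.*

*Proof.* *Step 1: the limit.* Let $Z_s\subset H_0^1(Q_5)$ be the finite element spaces, $I_s$ the nodal interpolation, and $Z_0$ the closure of $\bigcup_sZ_s$. The space $Z_0$ contains all $H_0^1$-functions that vanish near $\overline Q_1$, and all test functions that are affine near $\overline Q_1$.

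Choose $u\in C_c^\infty(Q_5)$ with $u=t_1^2-t_2^2$ on $Q_2$, and let $U$ be its Ritz projection onto $Z_0$. Then $U\ne u$, because $U$ is affine on the cells in $Q_{1/2}$. The distribution $\hat\rho=-\Delta(u-U)$ annihilates $Z_0$. So it is supported in $\overline Q_1$, it annihilates $\mathbb P_1$, and
$$\langle\hat\rho,t_1^2-t_2^2\rangle=\langle\hat\rho,u\rangle=\|\nabla(u-U)\|^2>0 .$$

In particular, $U$ is harmonic in $Q_2\setminus\overline Q_1$. Take $\chi\in C_c^\infty(Q_2)$ with $\chi=1$ near $\overline Q_1$, and put $\hat y=\chi U\in Z_0$ and $\hat p=\hat\rho-\Delta\hat y$. Then $\hat p\in C_c^\infty(Q_2\setminus\overline Q_1)$, and $(\nabla\hat y,\nabla v)=(\hat p,v)$ for all $v\in Z_0$.

*Step 2: discretization and truncation.* Let $Y\in Z_s$ solve $(\nabla Y,\nabla v)=(I_s\hat p,v)$ for all $v\in Z_s$. Then $Y\to\hat y$ in $H^1$. Take $\chi_1\in C_c^\infty(Q_4)$ with $\chi_1=1$ on $Q_3$, and define the defects
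$$d_z=(\nabla I_s(\chi_1Y),\nabla\phi_z)-(I_s\hat p,\phi_z).$$
They vanish unless the node $z$ is within distance $2s$ of $Q_4\setminus Q_3$.

On the criss-cross mesh, $(\nabla v,\nabla\phi_z)=\sum_{z'}(v(z)-v(z'))$, where $z'$ runs over the four diagonal neighbors of $z$. At the remaining nodes we thus have $d_z=\sum_{z'}(\chi_1(z)-\chi_1(z'))Y(z')$. By symmetry of the stencil,
$$|d_z|\lesssim s^2|Y(z)|+s\sum_{z'}|Y(z')-Y(z)|.$$
Consequently $\sum_zd_z^2\lesssim s^2\|Y\|_{H^1(Q_5\setminus Q_2)}^2=o(s^2)$.

*Step 3: removal of the defects.* For the center $c$ of a square and for a corner $z$, a direct computation gives, for all continuous piecewise linear $v$,
$$v(c)=\tfrac18(\nabla\phi_c,\nabla v)+3s^{-2}(\phi_c,v),\qquad v(z)=\tfrac14(\nabla\phi_z,\nabla v)+\tfrac14\sum_{z'}v(z').$$
The neighbors $z'$ of a corner are centers. Hence
$$\sum_zd_zv(z)=(\nabla Y_1,\nabla v)+(P_1,v)$$
with $Y_1,P_1\in Z_s$ supported within distance $O(s)$ of $Q_4\setminus Q_3$, and
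$$\|Y_1\|^2+\|P_1\|^2\lesssim s^{-2}\sum_zd_z^2\to0 .$$
The functions $\hat y_s=I_s(\chi_1Y)-Y_1$ and $\hat p_s=I_s\hat p+P_1$ satisfy property 3 and the first equation of property 1. By an inverse estimate for $P_1$, also $s\|\nabla\hat p_s\|\to0$.

*Step 4: the right hand side.* The function $\hat p_s$ is supported in the uniform part of the mesh. For each node $z$ in that part, choose a function $\phi_z^*$ that is affine on one triangle at $z$, zero elsewhere, and biorthogonal to the hat functions. Put $\hat f_s=\sum_z(\nabla\hat p_s,\nabla\phi_z)\phi_z^*$.

This gives the second equation of property 1, and $\|\hat f_s\|\lesssim s^{-1}\|\nabla\hat p_s\|$. In property 2 we may now replace $v$ by $v-I_sv$. The left hand side is then bounded by $Cs\|\nabla\hat p_s\|\,|v|_{H^2(Q_5)}$. □

### 5.2 A Lower Bound

**Theorem 5.2.** *Let $\Omega=(-1,1)^2$, $A=-\Delta$ with Dirichlet conditions, $\alpha=1$, $q\ge1$ and $n\ge1$ an integer. There are $c=c(n,q)>0$ and a sequence of parameters $\mu\to0$ with the following property. Let*
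$$x_-=0,\qquad\underline y=-\mu-(|t|-\mu^{1/4})_+^2 .$$
*For every such $\mu$ and every $M$ there are a mesh of right isosceles triangles satisfying (4) with $\gamma=2$, and finitely many desired states whose Galerkin steps have $\operatorname{osc}=0$, such that the following holds. If a local estimator of range $M$ satisfies*
$$c_1^2\,\mathcal E\le\|x-x_h\|_{x_-;\mu}^2\le c_2^2\,\mathcal E\tag{23}$$
*for these steps, with $c_1,c_2>0$, then*
$$c_2/c_1\ge c\,\mu^{-1/2+1/(4n)} .$$

*Proof.* In this proof constants may also depend on $n$.

*Step 1: the mesh.* For a small power $\theta$ of $1/2$ put
$$\delta=\theta^n,\qquad\mu=\delta^4,\qquad H=\theta\delta,\qquad t^i=(4\delta+10iH,0),\quad i=0,\dots,2n .$$
The slack is $g=\mu+(|t|-\delta)_+^2$. Hence $W=1+q/\mu$ for $|t|\le\delta$, and $W\le1+q$ for $|t|\ge2\delta$.

For small $\theta$, the blocks $t^i+HQ_5$ lie in $B(t^0,\delta/2)$, and $B(t^0,\delta)\subset B(0,1/2)$. On each block we use a scaled copy of $\mathcal T_s$, and elsewhere the criss-cross mesh of width $sH$. Condition (4) with $\gamma=2$ holds on the blocks if $\theta$ is small, and on the other cells if $s$ is then chosen small enough.

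*Step 2: the data.* For $\beta\in\mathbb R^{2n+1}$ define
$$(y_h,p_h,f_h)=\sum_i\beta_i\,\big(H^2\hat y_s,\ \hat p_s,\ H^{-2}\hat f_s\big)\Big(\frac{\cdot-t^i}{H}\Big),\qquad y_d=l'(0;\mu)+Wy_h+f_h .$$
Then $\rho_1=Ap_h-f_h$ and $\rho_2=p_h-Ay_h$. By Lemma 5.1, $x_h$ is the Galerkin step. Since $R_1=-f_h$ is cellwise affine, $\operatorname{osc}=0$. We denote the error in the natural norm by $\operatorname{err}(\beta)$.

On a bounded convex domain, every $v\in H_0^1$ with $\Delta v\in L_2$ satisfies $|v|_{H^2}\le\|\Delta v\|$, see [8, Ch. 3]. By (5) and properties 2 and 3 of Lemma 5.1, we conclude that for fixed $\theta$
$$\lim_{s\to0}\operatorname{err}(\beta)=\|\rho^\beta\|^*_{1,1/W},\qquad\langle\rho^\beta,w\rangle=H^2\sum_i\beta_i\langle\hat\rho,w(t^i+H\,\cdot)\rangle.\tag{24}$$
Since $\hat\rho$ annihilates $\mathbb P_1$, we also have
$$|\langle\hat\rho,w\rangle|\lesssim|w|_{H^2(Q_5)}.\tag{25}$$

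*Step 3: one block causes a large error.* Let $\beta^0=(1,0,\dots,0)$. Define $w$ as the product of $\delta^2\operatorname{Re}(t_1+\mathrm it_2)^{-2}$ with a standard radial cut-off function. The cut-off equals one for $\delta\le|t|\le1/2$ and vanishes for $|t|\le\delta/2$ and for $|t|\ge3/4$. Then $\|w\|^2\lesssim\delta^2$. The inner and the outer transition zone give
$$\int_\Omega W^{-1}(\Delta w)^2\,dt\lesssim\mu\delta^{-2}+\delta^4\lesssim\delta^2 .$$
Modulo $\mathbb P_1$ we have, in $C^2(\overline Q_5)$,
$$w(t^0+Ht)=\operatorname{Re}\big(4+\theta(t_1+\mathrm it_2)\big)^{-2}=\tfrac3{256}\theta^2(t_1^2-t_2^2)+O(\theta^3).$$
For small $\theta$, property 3 of Lemma 5.1 therefore yields
$$\|\rho^{\beta^0}\|^*_{1,1/W}\gtrsim H^2\theta^2/\delta=H\theta^3.\tag{26}$$

*Step 4: further blocks cancel this error.* Let $\beta^1_i=(-1)^i\binom{2n}{i}$, and let $w\in D$ with $\|w\|_{1,1/W}\le1$. On $B=B(t^0,\delta)$ we have $W\le1+q$, so $\|w\|_B+\|\Delta w\|_B\lesssim1$. Split $w=w_0+w_1$ on $B$, with $w_0\in H_0^1(B)$ and $\Delta w_1=0$. Then $|w_0|_{H^2(B)}\lesssim1$ and $\|w_1\|_B\lesssim1$.

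By (25) and scaling, $|\langle\rho^{\beta^1},w_0\rangle|\lesssim H^3$.

For $w_1$, the sum in (24) is a difference of order $2n$ with step $10H$. The derivatives of $w_1$ of order $2n+2$ are bounded by $C\delta^{-2n-3}$ on $B(t^0,\delta/2)$. Using (25) and $H=\theta^{n+1}$, we get
$$|\langle\rho^{\beta^1},w_1\rangle|\lesssim H^2\,H^{2n+2}\delta^{-2n-3}=\theta H^3 .$$
Thus
$$\|\rho^{\beta^1}\|^*_{1,1/W}\lesssim H^3.\tag{27}$$

*Step 5: a local estimator misses the cancellation.* Fix $s$ so small that (26) and (27) carry over to $\operatorname{err}(\beta^0)$ and $\operatorname{err}(\beta^1)$, and that no patch of $M$ layers meets the supports belonging to two different blocks.

As our finite family we take the data for $0$, $\beta^1$ and $\beta^1_i\mathbf e_i$, where $\mathbf e_i$ are the unit vectors. By (23), $\mathcal E(0)=0$ and $\mathcal E\ge0$ on this family. Locality gives
$$\mathcal E(\beta^1)=\sum_i\mathcal E(\beta^1_i\mathbf e_i)\ge\mathcal E(\beta^0).$$
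Hence $c_1\operatorname{err}(\beta^0)\le c_2\operatorname{err}(\beta^1)$, and so
$$c_2/c_1\gtrsim\theta^3H^{-2}=\theta\delta^{-2}=\mu^{-1/2+1/(4n)}.\qquad\square$$

These examples satisfy all assumptions of Theorem 4.2 and have no oscillation. On them, the ratio of the estimator (18) to any nonzero error stays between two fixed positive constants as $\mu\to0$.
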